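\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Psub}{{\cal P}_{\text{sub}}}

\begin{document}

\title{Submodular ambiguity sets: an elementary proof of\\ polynomial time solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natarajan, Padmanabhan and Ramachandra proved that the worst-case expectation of a maximum of supermodular functions over a discrete submodular ambiguity set is computable in polynomial time. Their proof combines linear programming duality, submodular function minimization and the ellipsoid-based equivalence of separation and optimization. We give a proof that invokes none of the three. Stacking one copy of the support for each piece of the cost turns the maximum into a single supermodular function. The problem then becomes a linear program whose constraints are checked by one sort. A one-loop perceptron, analyzed with the Cauchy--Schwarz inequality and a determinant, yields its exact value. The only results quoted are Cramer's rule, continued fraction rounding and Gaussian elimination.
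\end{abstract}

\section{Introduction}
A distributionally robust optimization problem asks for a decision with the smallest worst-case expected cost:
\begin{equation}\label{dro}
\inf_{\bm x\in{\cal X}}\ \sup_{\PP\in{\cal P}}\ \E_{\PP}[g(\bm x,\tilde{\bm\xi})].
\end{equation}
If $\tilde{\bm\xi}$ has $N$ discrete components, the inner problem is a linear program with exponentially many variables. The main theorem of Natarajan, Padmanabhan and Ramachandra \cite[Theorem 4.1]{npr} computes its value in polynomial time when ${\cal P}$ is defined by upper bounds on expectations of submodular functions and the cost is a maximum of supermodular functions.

This theorem contains two classical results. With one piece in the cost and no constraints, it is submodular function minimization. With one random variable, it is linear programming over a simplex. The proof in \cite{npr} is brief because it quotes the first result and a strong form of the second. Is there a short proof that quotes neither? We give one, in two parts.

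\begin{enumerate}
\item[(a)] \textit{Removing duality and submodular minimization.} The pieces of the cost form one supermodular function on a larger lattice. The worst-case expectation is therefore the value of a linear program in polynomially many variables, and a violated constraint is found by sorting (Theorem \ref{thm:lp}). For a reader who grants the ellipsoid method, as \cite{npr} does, this is the entire proof.
\item[(b)] \textit{Removing the ellipsoid method.} We solve that program with the iteration $\bm y\leftarrow\bm y+\bm v$, $\bm R\leftarrow\bm R+\bm v\bm v'$, where $\bm v$ is a scaled constraint violated at $\bm R^{-1}\bm y$ (Theorem \ref{thm:perc}). The analysis consists of three displayed inequalities, and the iterates need no rounding.
\end{enumerate}

Section \ref{sec2} describes the earlier work that we use. Section \ref{sec3} gives the stacking construction, Section \ref{sec4} states the results and Section \ref{sec5} concludes. Appendix A contains the proofs and Appendix B states the quoted facts.

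\subsection{Notations}
Vectors and matrices are bold, random objects carry a tilde and a prime denotes transposition. We write $[N]=\{1,\ldots,N\}$, $\bm 1_S$ for the incidence vector of a set $S$ and ${\cal P}(\Xi)$ for the distributions on $\Xi$. Between matrices, $\preceq$ is the positive semidefinite order. A function $f$ is submodular if $f(\bm\xi)+f(\bm\chi)\ge f(\bm\xi\wedge\bm\chi)+f(\bm\xi\vee\bm\chi)$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. For set functions, read $\cap$ and $\cup$. A function is supermodular if its negative is submodular. The \textit{size} of a rational number, vector or inequality is its binary encoding length.

\section{Submodularity and rescaling in earlier work}\label{sec2}
The proof in \cite{npr} dualizes the inner problem of \eqref{dro} and solves the dual by the method of Gr\"otschel, Lov\'asz and Schrijver \cite{gls}. Each separation step runs a full submodular minimization algorithm for each piece of the cost. We know of no other proof of the general theorem.

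For bivariate constraints and quadratic pieces, \cite[Theorem 4.3]{npr} gives a primal argument. It conditions on the piece attaining the maximum and builds a mixture of comonotonic distributions, and we borrow this idea. The inequality behind our linear program is the greedy inequality of Edmonds \cite{edmonds}, and the sorting step evaluates the extension of Lov\'asz \cite{lovasz}. Bach \cite{bach} develops both on products of ordered sets. Agrawal, Ding, Saberi and Ye \cite{adsy} use the sorted distribution for one supermodular cost with fixed marginals. The description of a distributive lattice by ideals is due to Birkhoff \cite{birkhoff}, and our polytope $Z$ is a face of an order polytope \cite{stanley}. Stacking is the standard ordinal sum of lattices. Our observation is that it absorbs the maximum in the cost.

The iteration in (b) is a variant of the second-order perceptron of Cesa-Bianchi, Conconi and Gentile \cite{ccg}. Perceptron-type methods were made polynomial through rescaling by Betke \cite{betke} and by Dunagan and Vempala \cite{dv}. Closest to ours is the algorithm of Dadush, V\'egh and Zambelli \cite{dvz1}, found independently by Hoberg and Rothvoss \cite{hr} and applied to submodular minimization in \cite{dvz2}. From it we take the normalization of constraints in the current metric and the determinant as a measure of progress. That algorithm alternates a first-order subroutine with rescaling steps. Here a small step, fixed in advance, merges the two into one loop. The statement of Theorem \ref{thm:perc} is known, and only its short proof is offered as a contribution. The passage from strict inequalities to exact optimal values is the usual perturbation argument \cite{schrijver}.

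\section{Modeling the cost with a single supermodular function}\label{sec3}
Let $\Xi=\prod_{i\in[N]}\Xi_i$ be a product of finite subsets of $\mathbb R$. Given submodular functions $f_1,\ldots,f_L$ and supermodular functions $g_1,\ldots,g_K$ on $\Xi$, put
\begin{equation}\label{rho}
\Psub:=\{\PP\in{\cal P}(\Xi)\mid \E_\PP[f_l(\tilde{\bm\xi})]\le\gamma_l,\ \forall l\in[L]\},\qquad
\rho^*:=\sup_{\PP\in\Psub}\E_\PP\Big[\max_{k\in[K]}g_k(\tilde{\bm\xi})\Big].
\end{equation}
Only the order of each $\Xi_i$ matters, so we relabel it as $\{0,1,\ldots,m_i\}$.

We place $K$ copies of $\Xi$ one above another. Let $V$ consist of markers $s_1,\ldots,s_K$ and the triples $(k,i,j)$ with $k\in[K]$, $i\in[N]$ and $j\in[m_i]$. It has $n:=K(1+\sum_i m_i)$ elements. Give it the partial order generated by
\[
s_k\prec(k,i,1)\prec\cdots\prec(k,i,m_i)\prec s_{k+1},\qquad \forall k\in[K],\ \forall i\in[N],
\]
where the last term is omitted for $k=K$. An \textit{ideal} is a downward closed subset of $V$. A nonempty ideal is determined by its last marker $s_k$ and the numbers $\xi_i$ of triples $(k,i,\cdot)$ that it contains. Calling this ideal $S(k,\bm\xi)$ gives a bijection from $[K]\times\Xi$ to the nonempty ideals. Define
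\[
h_0(S(k,\bm\xi)):=-g_k(\bm\xi),\qquad h_l(S(k,\bm\xi)):=f_l(\bm\xi),\quad\forall l\in[L],
\]
and let all these functions vanish on $\emptyset$.

\textit{Each of $h_0,\ldots,h_L$ is submodular on the ideals.} For nested ideals, the submodular inequality is an identity. Two ideals that are not nested have the same last marker, and then $\cap$ and $\cup$ act on $\bm\xi$ as $\wedge$ and $\vee$.

\begin{example}[Maximum of two Bernoulli variables]
Take $g_1=\xi_1$ and $g_2=\xi_2$ on $\{0,1\}^2$, with both means fixed at $1/2$. The worst-case distribution is uniform on $(1,0)$ and $(0,1)$. These points are incomparable in $\Xi$. After stacking they form the chain $S(1,(1,0))\subset S(2,(0,1))$.
\end{example}

\section{Discrete uncertainty}\label{sec4}
\subsection{Polynomial time solvability}
The hypotheses are those of \cite{npr}.

\smallskip
\noindent\texttt{Assumption (A1):} Every $\Xi_i\subset\mathbb R$ is finite.\\
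\texttt{Assumption (A2):} Every $f_l$ is submodular and has a polynomial time evaluation oracle.\\
\texttt{Assumption (A3):} $\Psub\neq\emptyset$.\\
\texttt{Assumption (A4):} Every $g_k$ is supermodular and has a polynomial time evaluation oracle.

\smallskip
As usual in exact computation, the data and the oracle values are rational; remark (a) below treats real values. Let $\beta$ bound their sizes. For the function values, the running time of the oracles is such a bound. \textit{Polynomial} means polynomial in $N$, $K$, $L$, $\max_i|\Xi_i|$, $\beta$ and the oracle time.

\begin{theorem}[Natarajan, Padmanabhan and Ramachandra]\label{thm:main}
Under (A1)--(A4), the exact value of $\rho^*$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Appendix A deduces this from Theorems \ref{thm:lp} and \ref{thm:perc}.
\end{proof}

Two remarks concern the scope of the theorem.
\begin{enumerate}
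\item[(a)] If the function values can only be approximated, no algorithm can avoid a tolerance in the constraints. For example, take $\Xi=\{0,1\}$, $g_1=\xi$, $f_1=1+\theta\xi$ and $\gamma_1=1$. Then $\rho^*=1$ for $\theta=0$, and $\rho^*=0$ for every $\theta>0$.

With a tolerance, the real case reduces to the rational one. Let $\hat f$ be a rational approximation of a submodular $f$ with error at most $\alpha$, and put $\bar f:=\hat f-\alpha-2\alpha(\sum_i\xi_i)^2$. On an incomparable pair, the errors cost at most $4\alpha$ in the submodular inequality and the quadratic term gains at least $4\alpha$. So $\bar f$ is submodular, and $f-\epsilon\le\bar f\le f$ with $\epsilon:=2\alpha(1+n^2)$. Treat every $f_l$ and $-g_k$ in this way. The theorem then returns a number in $[\rho^*,\rho^*_\epsilon+\epsilon]$, where $\rho^*_\epsilon$ is the value of \eqref{rho} with bounds $\gamma_l+\epsilon$. The time is polynomial in $\log(1/\epsilon)$ if that of the oracles is.
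\item[(b)] Our aim is a simple proof, and we claim no improvement in running time.
\end{enumerate}

\subsection{A linear program separated by sorting}
An \textit{ordering} is a list $\sigma=(e_1,\ldots,e_n)$ of $V$ whose prefixes $S_t=\{e_1,\ldots,e_t\}$ are all ideals. We set $S_0=\emptyset$. Define vectors $\bm w_{l,\sigma}\in\mathbb R^V$ and a polytope $Z$ by
\[
w_{l,\sigma}(e_t):=h_l(S_t)-h_l(S_{t-1}),\qquad
Z:=\{\bm z\in\mathbb R^V_+\mid z_{s_1}=1,\ z_e\ge z_d,\ \forall e\prec d\}.
\]
To \textit{sort} $\bm z\in Z$ is to list $V$ by nonincreasing $z_e$, with ties broken by a fixed ordering. The resulting list is an ordering.

\begin{theorem}\label{thm:lp}
Under (A1)--(A4),
\begin{equation}\label{lp}
-\rho^*=\min_{\gamma_0\in\mathbb R,\ \bm z\in Z}\big\{\gamma_0\ \big|\ \bm w_{l,\sigma}'\bm z\le\gamma_l,\ \forall l\in\{0,\ldots,L\},\ \forall\text{ orderings }\sigma\big\}.
\end{equation}
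For each $\bm z\in Z$, the ordering obtained by sorting $\bm z$ maximizes $\bm w_{l,\sigma}'\bm z$ for every $l$ at once.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

The following consequences are not needed for Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] The program has $n+1$ variables and inequalities of polynomial size. Separation takes a check that $\bm z\in Z$, one sort and $n(L+1)$ function evaluations. Theorem \ref{thm:main} thus follows at once from the equivalence of separation and optimization, stated as (F4) in Appendix B. The next subsection serves only to avoid that citation.
\item[(b)] A worst-case distribution can also be computed. Fix $\gamma_0=-\rho^*$. The test in the proof of Theorem \ref{thm:main} still works if bounds $z_e\le c_e$ are listed with the inequalities $\bm w_{l,\sigma}'\bm z\le\gamma_l$. The lexicographically least optimal $\bm z$ is a vertex, so it has polynomial size. Bisection and rounding therefore find its coordinates one at a time. Sorting it gives an optimal distribution with at most $n$ atoms $\bm\xi^t$, with weights $p_t$ and pieces $k_t$, as in Step (2) of the proof of Theorem \ref{thm:lp}.
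\item[(c)] Suppose that the pieces $g_k(\bm x,\bm\xi)$ are convex in $\bm x$ with subgradient oracles, and apply (b) at $\bar{\bm x}$. The convex function $\sum_t p_tg_{k_t}(\bm x,\bm\xi^t)$ lies below the objective of \eqref{dro} and meets it at $\bar{\bm x}$. This supplies the value and a subgradient of that objective. The outer problem, treated in \cite[Theorem 4.2]{npr}, is then an ordinary convex minimization with a polynomial time first-order oracle.
\end{enumerate}

\subsection{Strict inequalities with a one-loop perceptron}
\begin{theorem}\label{thm:perc}
Let ${\cal A}\subset\mathbb Q^n$ be a nonempty set of vectors of size at most a given $\varphi$. Suppose that an oracle, given a rational $\bm z$, returns some $\bm a\in{\cal A}$ with $\bm a'\bm z\le0$ or reports that none exists. Then the solvability of
\begin{equation}\label{cone}
\bm a'\bm z>0,\qquad\forall\bm a\in{\cal A},
\end{equation}
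can be decided with a number of bit operations and oracle calls polynomial in $n$ and $\varphi$.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

\section{Conclusion}\label{sec5}
A maximum of $K$ supermodular functions becomes one supermodular function when the $K$ copies of the support are stacked. A single sort then handles the cost and all the constraints together, so no inner optimization remains. The resulting linear program can be solved by a perceptron. It would be interesting to know whether stacking also helps when the pieces are exponentially many but structured, as in two stage problems.

\section*{Appendix}
\subsection*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\noindent\textbf{Proof of Theorem \ref{thm:lp}}

\noindent\textit{Step (1): $\bm w_{l,\sigma}'\bm 1_S\le h_l(S)$ for every ideal $S$, with equality for the prefixes of $\sigma$.}\\
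If $e_t\in S$, submodularity applied to $S\cap S_t$ and $S_{t-1}$ gives
\[
w_{l,\sigma}(e_t)=h_l(S_t)-h_l(S_{t-1})\le h_l(S\cap S_t)-h_l(S\cap S_{t-1}).
\]
If $e_t\notin S$, the right side is zero. Summing over the $t$ with $e_t\in S$ therefore gives the inequality. For a prefix, the left side also telescopes to $h_l(S)$.

\smallskip
\noindent\textit{Step (2): From a point of $Z$ to a distribution.}\\
Sort $\bm z\in Z$ to obtain $\sigma$, and put $p_t:=z_{e_t}-z_{e_{t+1}}\ge0$, with $z_{e_{n+1}}:=0$. Then $\bm z=\sum_tp_t\bm 1_{S_t}$, and $\sum_tp_t=1$ because $e_1=s_1$. By Step (1), for every ordering $\tau$ and every $l$,
\begin{equation}\label{sort}
\bm w_{l,\tau}'\bm z\le\sum_{t\in[n]}p_th_l(S_t)=\bm w_{l,\sigma}'\bm z.
\end{equation}
This proves the claim about sorting. Now write $S_t=S(k_t,\bm\xi^t)$ and place mass $p_t$ at $\bm\xi^t$. If $(\gamma_0,\bm z)$ is feasible in \eqref{lp}, the equality in \eqref{sort} shows that this distribution lies in $\Psub$ and that $\rho^*\ge\sum_tp_tg_{k_t}(\bm\xi^t)\ge-\gamma_0$.

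\smallskip
\noindent\textit{Step (3): From a distribution to a point of $Z$.}\\
The set $\Psub$ is nonempty and compact, so some $\PP$ attains $\rho^*$. Let $k(\bm\xi)$ be an index maximizing $g_k(\bm\xi)$. Put $\tilde S:=S(k(\tilde{\bm\xi}),\tilde{\bm\xi})$ and $\bm z:=\E_\PP[\bm 1_{\tilde S}]\in Z$. By Step (1), $\bm w_{l,\sigma}'\bm z\le\E_\PP[h_l(\tilde S)]$ for every $\sigma$. The right side equals $-\rho^*$ for $l=0$ and is at most $\gamma_l$ for $l\in[L]$. Hence $(-\rho^*,\bm z)$ is feasible in \eqref{lp}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:perc}}

\noindent The set ${\cal A}$ is finite. So if \eqref{cone} is solvable, the system $\bm a'\bm z\ge1$, $\bm a\in{\cal A}$, is solvable too, and by (F1) it has a solution of polynomial size. Normalizing this solution gives a unit vector $\bm u$ with
\begin{equation}\label{margin}
\bm u'\bm a\ge2^{-b}\|\bm a\|_2,\qquad\forall\bm a\in{\cal A},
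\end{equation}
where the integer $b\ge1$ is a fixed polynomial in $n$ and $\varphi$.

\smallskip
\noindent\textit{Step (1): The algorithm.}\\
Set $M:=24nb$, $T:=M^2$, $\bm y_0:=\bm 0$ and $\bm R_0:=\bm I$. Write $Q_t(\bm v):=\bm v'\bm R_t^{-1}\bm v$. In round $t=1,\ldots,T$, query $\bm z_t:=\bm R_{t-1}^{-1}\bm y_{t-1}$. Answer yes if $\bm z_t$ solves \eqref{cone}, and answer no if the oracle returns $\bm 0$. Otherwise clear the denominators of the returned vector and multiply it by $2^j$, with $j\in\mathbb Z$ chosen so that the result $\bm v_t$ satisfies
\[
\frac1{8M}<Q_{t-1}(\bm v_t)\le\frac1{2M}.
\]
Put $\bm y_t:=\bm y_{t-1}+\bm v_t$ and $\bm R_t:=\bm R_{t-1}+\bm v_t\bm v_t'$. If all $T$ rounds are completed, answer no.

\smallskip
\noindent\textit{Step (2): Correctness.}\\
Suppose that \eqref{cone} is solvable and yet all $T$ rounds are completed. Since $\bm R_{t-1}\preceq\bm R_t$, we have $Q_t\le Q_{t-1}$. Since $\bm v_t'\bm z_t\le0$,
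\[
Q_t(\bm y_t)\le Q_{t-1}(\bm y_{t-1})+2\bm v_t'\bm z_t+Q_{t-1}(\bm v_t)\le Q_{t-1}(\bm y_{t-1})+\frac1{2M}.
\]
Thus $Q_T(\bm y_T)\le M/2$. Also $Q_T(\bm v_t)\le1/(2M)$ for every $t$.

Let $q:=\bm u'\bm R_T\bm u$. The Cauchy--Schwarz inequality gives $\bm u'\bm v\le\sqrt{q\,Q_T(\bm v)}$ for all $\bm v$. The numbers $\bm u'\bm v_t$ are nonnegative and sum to $\bm u'\bm y_T$, so
\[
q-1=\sum_t(\bm u'\bm v_t)^2\le\Big(\max_t\bm u'\bm v_t\Big)\,\bm u'\bm y_T\le\sqrt{\frac q{2M}}\sqrt{\frac{qM}2}=\frac q2.
\]
Hence $\sum_t(\bm u'\bm v_t)^2\le1$, and \eqref{margin} gives $\sum_t\|\bm v_t\|_2^2\le4^b$. Every eigenvalue of $\bm R_T$ is therefore at most $1+4^b<2^{3b}$. But round $t$ multiplies the determinant by $1+Q_{t-1}(\bm v_t)$, and $(1+\frac1{8M})^{8M}\ge2$. We reach the contradiction
\[
2^{3nb}>\det\bm R_T>\Big(1+\frac1{8M}\Big)^{M^2}\ge2^{M/8}=2^{3nb}.
\]

\noindent\textit{Step (3): The size of the numbers.}\\
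This step does not assume solvability. From $Q_{t-1}(\bm v_t)\le1$ we get $\bm v_t\bm v_t'\preceq\bm R_{t-1}$, so $\bm I\preceq\bm R_t\preceq2^t\bm I$. It follows that $1/(8M)<\|\bm v_t\|_2^2\le2^T$. As $\bm v_t$ is $2^j$ times a nonzero integer vector of polynomial size, $|j|$ is polynomially bounded. All entries of $\bm y_t$ and $\bm R_t$ are thus dyadic rationals of polynomial size. By (F3), each round takes polynomial time. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

\noindent\textit{Step (1): Deciding whether $-\rho^*\le\gamma_0$, for a rational $\gamma_0$ of polynomial size.}\\
By Theorem \ref{thm:lp}, the question is whether
\[
\delta:=\min_{\bm z\in Z}\ \max_{l,\sigma}\ (\bm w_{l,\sigma}'\bm z-\gamma_l)
\]
is at most $0$. The number $\delta$ is the value of a linear program with $n+1$ variables and inequalities of polynomial size. By (F1), its size is at most a known polynomial bound $D$. So $\delta\le0$ if and only if $\delta<2^{-D}$. This in turn holds if and only if the following system is solvable:
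\begin{equation}\label{strict}
z_e>0\ \ (\forall e),\qquad z_e>z_d\ \ (\forall e\prec d),\qquad \bm w_{l,\sigma}'\bm z<(\gamma_l+2^{-D})z_{s_1}\ \ (\forall l,\sigma).
\end{equation}
Indeed, a solution divided by $z_{s_1}$ lies in $Z$ and shows that $\delta<2^{-D}$. Conversely, if $\delta<2^{-D}$, fix an ordering and move a minimizer slightly towards the point of $Z$ with $z_{e_t}=1/t$. The result satisfies \eqref{strict}.

The system \eqref{strict} has the form \eqref{cone}, with rows of polynomial size. To find a violated row, check the first two groups directly. If they hold, sort $\bm z/z_{s_1}\in Z$ and check the $L+1$ rows of that ordering, which suffices by Theorem \ref{thm:lp}. Theorem \ref{thm:perc} now decides the question in polynomial time.

\smallskip
\noindent\textit{Step (2): The exact value.}\\
We have $|\rho^*|\le2^\beta$. By (F1) applied to \eqref{lp}, $\rho^*$ is a rational whose denominator is at most a known integer $H$ of polynomial size. Bisection with Step (1) approximates $\rho^*$ with error below $1/(2H^2)$ in $O(\beta+\log H)$ tests. Then (F2) recovers $\rho^*$. \qed

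\subsection*{Appendix B: Review of the quoted facts}
The proofs use (F1)--(F3). Fact (F4) appears only in remark (a) after Theorem \ref{thm:lp}.
\begin{enumerate}
\item[(F1)] \textit{Cramer's rule} \cite[Theorem 10.2]{schrijver}. Let $P\subseteq\mathbb R^r$ be a nonempty polyhedron defined by any number of rational inequalities, each of size at most $\varphi$, where $\varphi\ge r$. Every linear function that is bounded below on $P$ attains its minimum at a rational point of size at most $4r^2\varphi$. In particular, $P$ contains such a point, and every vertex of $P$ is one.
\item[(F2)] \textit{Continued fractions} \cite[Corollary 6.3a]{schrijver}. Given a rational $\alpha$ and a positive integer $H$, at most one rational with denominator at most $H$ lies at distance less than $1/(2H^2)$ from $\alpha$. If it exists, it can be found in polynomial time.
\item[(F3)] \textit{Gaussian elimination} \cite[Section 3.3]{schrijver}. A nonsingular rational matrix can be inverted in time polynomial in its size.
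\item[(F4)] \textit{Separation and optimization} \cite[Theorem 6.4.9]{gls}. Let $P$ be as in (F1). Given $r$, $\varphi$ and an exact separation oracle for $P$, a rational linear function can be optimized exactly over $P$ in oracle-polynomial time.
\end{enumerate}

\end{document}
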